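# Optimal Compositional Distances for Deadlock-Free and Bounded-Weight Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thorough refinement compares specifications by their implementations, but parallel composition does not preserve it. Modal refinement is preserved, but it is incomplete. We determine how much precision has to be given up for compositionality. For acceptance automata with structured labels, we define a distance between the thorough and the modal one and prove that it is the least compositional upper bound on the thorough distance in two settings. In the first, the refining specification is deadlock-free, label synchronization satisfies mild conditions, and the distance is discrete, point-wise, discounting or limit-average. In the second, deadlocks are allowed, labels are bounded weight intervals composed by addition, and limit-average is excluded. The new distance can be zero where the modal one is infinite. Over finite alphabets, the corresponding refinement has conjunction and quotient. For bounded rational intervals, with the discount factor part of the input, computing the discounting version is polynomial-time equivalent to solving simple stochastic games.

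## 1 Introduction

There are two standard ways to compare behavioral specifications. *Thorough* refinement asks whether every implementation of one is an implementation of the other. *Modal* refinement [14] asks for a step-by-step matching of their transitions. The first expresses what the designer means, and is EXPTIME-complete already for modal transition systems [4]. The second is cheap, but misses valid refinements [13].

Fahrenberg, Křetínský, Legay and Traonouez [7] turn both relations into distances. Their theory covers disjunctive modal transition systems (DMTS), the modal ν-calculus and acceptance automata, and it composes specifications by way of acceptance automata. They show that the modal distance bounds the thorough one and is compositional. This leaves the question of how much of the gap between the two distances is really needed for compositionality.

A small example shows that some of it is and some is not. Consider systems which take one weighted step and then stop. A specification is a disjunction of sets of intervals. An implementation is a finite set of weights which, for one of the disjuncts, lies in the union of the intervals and meets each of them. Let

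$$\mathcal A=\{[0,2]\},\qquad \mathcal A'=\{[0,0],[2,2],[0,2]\},$$
$$\mathcal B=\{[0,1]\}\vee\{[1,2]\}\vee\{[0,1],[1,2]\}.$$

Both $\mathcal A$ and $\mathcal A'$ have thorough distance 0 and modal distance 1 to $\mathcal B$. Now compose with the implementation $\mathcal U=\{0,10\}$, adding weights. Then $\{0,12\}$ implements $\mathcal A\|\mathcal U$ and has distance 1 from $\mathcal B\|\mathcal U$. Every sound compositional theory must therefore report at least 1 for $\mathcal A$. For $\mathcal A'$, our results show that no context reveals any error, so the value 1 is an avoidable loss.

**Precision.** Call a function $D$ on pairs of specifications *sound* if it is at least the thorough distance. Call it *compositional* if
$$D(\mathcal A\|\mathcal U,\mathcal B\|\mathcal U)\le D(\mathcal A,\mathcal B)$$
for all implementations $\mathcal U$, where $\|$ is the composition of [7]. We look for the least such function. It is not obvious that this function can be computed, since it ranges over all contexts and over all implementations of each composition.

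**Contexts.** Results on coarsest precongruences usually give the context fresh actions with which to identify its branches. Under CSP-style full synchronization this is impossible, because a context can only remove behavior. We show that a context can instead identify its branches by the places at which it deadlocks.

**Our contribution.** We work with finite acceptance automata without inconsistent states, under the label assumptions of Section 2. We define the *resolution distance* $d_{\mathsf r}$ and prove the following.

- It is sound, compositional, and at most the modal distance (Section 4).
- It is the least sound compositional distance whenever the refining specification is deadlock-free (Section 5). This covers CSP-style synchronization, addition of weights, and maximum of weights bounded below, for all four example distances of [7]. One context with linearly many states attains the bound.
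- For bounded intervals under addition, deadlock-freeness is not needed, except for the limit-average distance. We also show that the restrictions for CSP and for limit-average cannot be dropped.
- Over finite alphabets, its Boolean version has conjunction and quotient (Section 6).
- For bounded rational intervals, its discounting and limit-average versions are values of stochastic games. With the discount factor as input, the former is as hard as simple stochastic games (Section 7).

The last point is unexpected, as the specifications contain no probabilities, and the modal distance corresponds to deterministic games [2].

**Further related work.** Hüttel and Larsen [11] observed that a composed specification can have implementations which are not compositions of implementations. This is the effect which our contexts exploit. As far as we know, the coarsest precongruence contained in thorough refinement has not been identified before, even without weights.

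Coarsest precongruences are known for other observations: consistency of logic labeled transition systems [16], deadlock-freeness of modal transition systems [5], and trace distributions of probabilistic automata [17]. The last of these is closest in spirit, since there too contexts turn an inclusion into a simulation. The idea of using branching to keep a matching strategy from looking ahead appears in [10, 12]. Compositionality of given behavioral metrics is studied in [9], and their computation through deterministic games in [2, 8].

## 2 Structured Labels

Let $\Gamma$ be a set of *implementation labels*. It carries a hemimetric $d:\Gamma\times\Gamma\to[0,\infty]$ and a partial, associative and commutative *synchronization* $\odot$. We identify a specification label with its set of implementations. Thus $\Sigma$ is a set of non-empty subsets of $\Gamma$ which contains the singletons. We assume throughout:

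- **(L1)** For $a,b\in\Sigma$, the label $x\odot y$ is defined for all $(x,y)\in a\times b$ or for none. In the first case, $a\odot b=\{x\odot y\mid x\in a,y\in b\}$ belongs to $\Sigma$.
- **(L2)** For $x\in\Gamma$ and $b\in\Sigma$, the minimum $d(x,b)=\min_{y\in b}d(x,y)$ exists.
- **(L3)** If $d(x,y)$ and $d(x',y')$ are finite, then $x\odot x'$ is defined iff $y\odot y'$ is, and in that case $d(x\odot x',y\odot y')\le d(x,y)+d(x',y')$.

The *discrete metric*, which is $\infty$ on distinct labels, always satisfies (L2) and (L3).

*Example 1.* *Discrete labels* are singletons with the discrete metric. CSP-style synchronization sets $x\odot x=x$ and is undefined otherwise.

*Interval labels* have $\Gamma=\mathit{Act}\times\mathbb R$ for a finite set $\mathit{Act}$, and a specification label is an action with a closed interval. The distance is the absolute difference of weights for equal actions, and $\infty$ otherwise. Equal actions synchronize, by addition or by maximum of weights. These three structures from [7] satisfy (L1)–(L3). □

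A context will need to let a component move without distorting its labels.

**Definition 1.** A *tag* for $\Gamma_0\subseteq\Gamma$ is a finite set $E\subseteq\Gamma$ such that each $x\in\Gamma_0$ synchronizes with exactly one $z\in E$, and the map $\tau_E(x)=x\odot z$ preserves $d$ on $\Gamma_0$. Tags $E_1,\dots,E_k$ are *$C$-apart* if $d(\tau_{E_i}x,\tau_{E_j}y)\ge C$ for all $i\ne j$ and $x,y\in\Gamma_0$.

*Example 2.* Under CSP-style synchronization, a finite $\Gamma_0$ is a tag for itself. Under maximum, $\mathit{Act}\times\{w\}$ is a tag if $w$ is a lower bound on the weights in $\Gamma_0$. Under addition, $\mathit{Act}\times\{w\}$ is always a tag. If all weights in $\Gamma_0$ lie in $[-W,W]$, the choices $w=j(C+2W)$ give arbitrarily many tags which are $C$-apart, for any finite $C>0$. All of this also holds for the discrete metric. □

## 3 Specification Formalisms

### 3.1 Acceptance automata

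A *specification* is an acceptance automaton $\mathcal A=(S,S^0,\mathrm{Tran})$. Here $S\supseteq S^0$ are finite, and $\mathrm{Tran}(s)$ is a finite non-empty set of finite subsets of $\Sigma\times S$. We call these subsets the *modes* of $s$. Modes of initial states are *initial*. A specification is *deadlock-free* if none of its modes is empty.

Non-emptiness of $\mathrm{Tran}(s)$ can always be achieved by *pruning*: repeatedly delete states without modes, and modes which mention a deleted state. This does not change the implementations. DMTS and ν-calculus expressions are covered through their translations to acceptance automata [3, 7].

An *implementation* is a finite transition system over $\Gamma$. We view it as a specification with one initial state, singleton labels and one mode per state. We identify each state with its mode, and the system with its initial state.

The relation "$i$ implements the mode $M$" is the greatest relation such that every transition of $i$ fits some element of $M$, and every element of $M$ is fitted by some transition of $i$. Here $i\xrightarrow{x}i'$ *fits* $(a,t)$ if $x\in a$ and $i'$ implements a mode of $t$. We write $[\![\mathcal A]\!]$ for the set of implementations of initial modes of $\mathcal A$.

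The *composition* $\mathcal A\|\mathcal A'$ has pairs of states as states and pairs of initial states as initial states. The modes of $(s,s')$ are the sets
$$M\odot M'=\{(a\odot a',(t,t'))\mid (a,t)\in M,\ (a',t')\in M',\ a\odot a'\text{ defined}\}$$
for $M\in\mathrm{Tran}(s)$ and $M'\in\mathrm{Tran}'(s')$.

**Definition 2.** An *instance* of $e=(a,t)$ is a pair in $[\![e]\!]=a\times\mathrm{Tran}(t)$. A *resolution* of a mode $M$ is a map $\rho$ which assigns an instance $\rho(e)\in[\![e]\!]$ to each $e\in M$.

Choosing one resolution of each mode gives a transition system on the modes. Hence every mode has an implementation.

### 3.2 Refinement distances

We use the four example distances of [7]. Each is given by a function $f$ on $[0,\infty]^2$.

| Distance | $f(c,\alpha)$ |
|---|---|
| point-wise | $\max(c,\alpha)$ |
| discrete | $\max(c,\alpha)$, with $d$ the discrete metric |
| discounting | $c+\lambda\alpha$, with $0<\lambda<1$ |
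| limit-average | $c+\alpha$ |

We set $\lambda=1$ except for discounting. In every case $f$ is monotone, continuous and subadditive, $f(0,0)=0$, and
$$f(c,\alpha)\ge\max(c,\lambda\alpha).\tag{1}$$

Let $\delta$ map pairs of modes to $[0,\infty]$. For instances $r=(x,M)$ and $r'=(y,N)$, and an element $g=(b,t)$ of a mode, put
$$\delta[r,r']=f(d(x,y),\delta(M,N)),$$
$$\delta[r,g]=\min_{r'\in[\![g]\!]}\delta[r,r']=\min_{N\in\mathrm{Tran}(t)}f(d(x,b),\delta(M,N)).$$
With $\max\emptyset=0$ and $\min\emptyset=\infty$, we write
$$\mathop{\mathsf H}_{e\in M,\,g\in N}c(e,g)=\max\Big(\max_e\min_g c(e,g),\ \max_g\min_e c(e,g)\Big).$$

The modal distance of [7], with the sup-inf distance on labels, comes from the operator
$$\Phi_{\mathsf m}\delta(M,N)=\mathop{\mathsf H}_{e\in M,\,g\in N}\ \sup_{r\in[\![e]\!]}\delta[r,g].\tag{2}$$
Let $\mu_n=\Phi_{\mathsf m}^n(0)$ and $\mu_\infty=\sup_n\mu_n$. For $n\le\infty$, the modal and thorough distances at horizon $n$ are
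$$d^n_{\mathsf m}(\mathcal A,\mathcal B)=\max_{s\in S^0_{\mathcal A}}\min_{t\in S^0_{\mathcal B}}\max_{M\in\mathrm{Tran}(s)}\min_{N\in\mathrm{Tran}(t)}\mu_n(M,N),$$
$$d^n_{\mathsf{th}}(\mathcal A,\mathcal B)=\sup_{\mathcal I\in[\![\mathcal A]\!]}\ \inf_{\mathcal J\in[\![\mathcal B]\!]}d^n_{\mathsf m}(\mathcal I,\mathcal J).$$

A distance written without superscript means $\liminf_n d^n/n$ in the limit-average case, and $d^\infty$ otherwise. For limit-average this is what the sequence-valued lifted distances of [7] give. For the discrete distance, the value 0 means modal and thorough refinement, respectively.

## 4 The Resolution Distance

### 4.1 Definition

In (2), an element $e$ has to be matched before it is known how $e$ will be implemented. We move the supremum outside.

**Definition 3.** Let
$$\Phi\delta(M,N)=\sup_{\rho\text{ resolution of }M}\ \mathop{\mathsf H}_{e\in M,\,g\in N}\delta[\rho(e),g].$$
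Put $\delta_n=\Phi^n(0)$ and $\delta_\infty=\sup_n\delta_n$. The *resolution distance* at horizon $n$ is
$$d^n_{\mathsf r}(\mathcal A,\mathcal B)=\max_M\min_N\delta_n(M,N),$$
where $M$ and $N$ range over the initial modes of $\mathcal A$ and $\mathcal B$. We write $\le_{\mathsf r}$, for specifications and for modes, when the discrete resolution distance is 0.

The sequence $\delta_n$ is increasing. Since $f$ is continuous and all minima in $\Phi$ can be taken over finite sets, $\Phi$ preserves suprema of increasing sequences. Hence $\delta_\infty$ is the least fixed point of $\Phi$, and $d_{\mathsf r}^\infty=\sup_n d_{\mathsf r}^n$.

**Lemma 1.** For $0\le\alpha<\infty$, we have $\Phi\delta(M,N)\le\alpha$ iff the following hold.

- **(F)** For all $e\in M$ and $r\in[\![e]\!]$ there are $g\in N$ and $r'\in[\![g]\!]$ with $\delta[r,r']\le\alpha$.
- **(B)** For all $g\in N$ there is $e\in M$ such that every $r\in[\![e]\!]$ has some $r'\in[\![g]\!]$ with $\delta[r,r']\le\alpha$.

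*Proof.* Every instance of an element of $M$ occurs in some resolution. So (F) says that the first half of $\mathsf H$ is at most $\alpha$ for all $\rho$. Clause (B) implies the same for the second half. If (B) fails at $g$, then each $e\in M$ has an instance $\rho(e)$ with $\delta[\rho(e),g]>\alpha$, and the second half exceeds $\alpha$ for this $\rho$. □

*Example 3.* Let $t_b$ and $t_c$ be states whose only mode is a loop labeled $b$ and $c$, respectively. Let $t$ have both these modes. Let $\mathcal A$ and $\mathcal B$ have the initial modes
$$\{(a,t_b),(a,t_c),(a,t)\}\quad\text{and}\quad\{(a,t_b),(a,t_c)\}.$$
Then $d_{\mathsf r}(\mathcal A,\mathcal B)=0$. However, $d_{\mathsf m}(\mathcal A,\mathcal B)=\infty$, as no single element matches $(a,t)$. □

For discrete labels, (F) and (B) are exactly the DMTS refinement conditions for the translation of acceptance automata given in [7]. Example 3 thus shows that this translation does not reflect modal refinement, contrary to Theorem 1 of [7]. We do not use that theorem.

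### 4.2 Properties

**Proposition 1.** For each $n\le\infty$, the function $d^n_{\mathsf r}$ is a hemimetric and $d^n_{\mathsf r}\le d^n_{\mathsf m}$. The two agree when the first argument is an implementation.

*Proof.* We have $\Phi\delta\le\Phi_{\mathsf m}\delta$, with equality at modes which have only one resolution. This gives the comparison with $d^n_{\mathsf m}$. By induction, $\delta_n(M,M)=0$.

Suppose that $\delta_n$ satisfies the triangle inequality. By subadditivity of $f$, so does $\delta_n[\cdot,\cdot]$ on instances. Clause (F) for $(K,M)$ with bound $\alpha$ and for $(M,N)$ with bound $\beta$ then gives (F) for $(K,N)$ with bound $\alpha+\beta$. The same holds for (B). So $\delta_{n+1}$ satisfies the triangle inequality. It passes to $\delta_\infty$, and to the max-min over initial modes. □

**Theorem 1 (Soundness).** For all specifications $\mathcal A,\mathcal B$ and $n\le\infty$,
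$$d^n_{\mathsf{th}}(\mathcal A,\mathcal B)=\sup_{\mathcal I\in[\![\mathcal A]\!]}d^n_{\mathsf r}(\mathcal I,\mathcal B)\le d^n_{\mathsf r}(\mathcal A,\mathcal B).$$

*Proof.* An implementation has distance 0 to any specification it implements. Proposition 1 therefore gives the inequality, and also $d^n_{\mathsf r}(\mathcal I,\mathcal B)\le d^n_{\mathsf m}(\mathcal I,\mathcal J)$ for all $\mathcal J\in[\![\mathcal B]\!]$. It remains to find a $\mathcal J$ with equality when the left side is finite.

Use states $(i,N,m)$, where $i$ is a state of $\mathcal I$, $N$ is a mode of $\mathcal B$, and $\delta_m(i,N)<\infty$. For finite $n$ we let $m\le n$. For $n=\infty$ we use only $m=\infty$, with $\infty-1=\infty$. The state $(i,N,0)$ is an arbitrary implementation of $N$.

For $m>0$, consider each transition $r=(x,i')$ of $i$ and each $g\in N$ with $\delta_{m-1}[r,g]\le\delta_m(i,N)$. Choose an instance $(y,N')$ of $g$ which attains $\delta_{m-1}[r,g]$, and add the transition
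$$(i,N,m)\xrightarrow{y}(i',N',m-1).$$
Its target is a state by (1).

As $\delta_m=\Phi\delta_{m-1}$, every $r$ and every $g$ occurs in such a pair. Hence $(i,N,m)$ implements $N$. Matching each added transition with its $r$ shows, by induction on finite $l\le m$, that $\mu_l(i,(i,N,m))\le\delta_m(i,N)$. Take $\mathcal J=(\mathcal I,N,n)$ for an initial mode $N$ which minimizes $\delta_n(\mathcal I,N)$. □

**Theorem 2 (Compositionality).** For all specifications and all $n\le\infty$,
$$d^n_{\mathsf r}(\mathcal A\|\mathcal A',\mathcal B\|\mathcal B')\le d^n_{\mathsf r}(\mathcal A,\mathcal B)+d^n_{\mathsf r}(\mathcal A',\mathcal B').$$
In particular, $d_{\mathsf r}(\mathcal A\|\mathcal C,\mathcal B\|\mathcal C)\le d_{\mathsf r}(\mathcal A,\mathcal B)$ for every specification $\mathcal C$.

*Proof.* It suffices to show, by induction on finite $n$, that
$$\delta_n(M\odot M',N\odot N')\le\delta_n(M,N)+\delta_n(M',N').$$
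For the induction step, assume that $\alpha=\delta_{n+1}(M,N)$ and $\beta=\delta_{n+1}(M',N')$ are finite.

By (L1), the instances of a composed element $e\odot e'$ are the componentwise compositions $r\odot r'$ of instances of $e$ and $e'$. Suppose that $\delta_n[r,q]\le\alpha$ and $\delta_n[r',q']\le\beta$. By (1) and (L3), $r\odot r'$ is defined iff $q\odot q'$ is. In that case (L3), the induction hypothesis and subadditivity of $f$ give
$$\delta_n[r\odot r',q\odot q']\le\alpha+\beta.\tag{3}$$

Clause (F) follows by matching the two components separately. For (B), let $g\odot g'\in N\odot N'$, and take the elements $e\in M$ and $e'\in M'$ which (B) provides for $g$ and $g'$. Any instances of $e$ and $e'$ are matched by instances of $g$ and $g'$, and these synchronize. So $e\odot e'$ is defined, and by (3) it is the required element. □

## 5 Optimality

The following is our main result.

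**Theorem 3.** Let $\mathcal A,\mathcal B$ be specifications, let $\Gamma_0$ be the union of their labels, and let $\mathcal B$ have $k\ge1$ modes.

**(a)** Suppose that $\mathcal A$ is deadlock-free and $\Gamma_0$ has a tag. Then there is an implementation $\mathcal U$ with $5k+2$ states, depending only on $k$ and the tag, such that
$$d_{\mathsf{th}}(\mathcal A\|\mathcal U,\mathcal B\|\mathcal U)=d_{\mathsf r}(\mathcal A,\mathcal B).$$
This holds for each of the four distances.

**(b)** Suppose that for every finite $C$, the set $\Gamma_0$ has $k$ tags which are $C$-apart. Then for the discrete, point-wise and discounting distances,
$$\sup_{\mathcal U\text{ implementation}}d_{\mathsf{th}}(\mathcal A\|\mathcal U,\mathcal B\|\mathcal U)=d_{\mathsf r}(\mathcal A,\mathcal B).$$

The assumption $k\ge1$ is harmless, since we may add an unreachable state to $\mathcal B$.

**Corollary 1.** Under the hypotheses of (a) or (b), every sound compositional $D$ satisfies $D(\mathcal A,\mathcal B)\ge d_{\mathsf r}(\mathcal A,\mathcal B)$. On such pairs, $\le_{\mathsf r}$ coincides with the coarsest precongruence for $\|$ which is contained in thorough refinement.

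*Proof.* For every $\mathcal U$,
$$D(\mathcal A,\mathcal B)\ge D(\mathcal A\|\mathcal U,\mathcal B\|\mathcal U)\ge d_{\mathsf{th}}(\mathcal A\|\mathcal U,\mathcal B\|\mathcal U).$$
The second claim is the case of the discrete distance, together with Theorems 1 and 2. □

The idea of the proof is as follows. The context offers $k$ recognizable copies of each step, one for each mode of $\mathcal B$. An implementation of $\mathcal A\|\mathcal U$ may resolve the current mode of $\mathcal A$ differently in each copy. In copy $j$ it uses a resolution which is worst for the $j$-th mode of $\mathcal B$. The specification $\mathcal B\|\mathcal U$ must choose one mode for all copies, so it always meets the resolution prepared for that choice.

### 5.1 Tests

A *test* is a finite directed multigraph whose edges carry tags for $\Gamma_0$. Some vertices, including the initial one, are *main*. Every main vertex has $k$ *distinguished* outgoing edges, which lead to main vertices.

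A test defines an implementation $\mathcal U$, by replacing each edge with one transition for each label in its tag. Write $\tau_\epsilon$ for the map of the tag on the edge $\epsilon$. For a mode $M$ of $\mathcal A$ or $\mathcal B$ and a vertex $v$, the mode $M\odot v$ then consists of the elements
$$e\odot\epsilon=(\tau_\epsilon(a),(t,v'))\qquad\text{for } e=(a,t)\in M \text{ and } \epsilon:v\to v'.$$

**Definition 4.** Let $C\le\infty$ and $h\in\mathbb N$. A test is *$(C,h)$-separating* if the following holds whenever $\epsilon:u\to v$ and $\epsilon':u\to w$ are distinct edges from a main vertex, at least one of them distinguished. For all $x,y\in\Gamma_0$, all modes $M$ of $\mathcal A$ and $N$ of $\mathcal B$, and every implementation $\mathcal I$ of $M\odot v$,
$$f\big(d(\tau_\epsilon x,\tau_{\epsilon'}y),\ \delta_h(\mathcal I,N\odot w)\big)\ge C.$$

**Lemma 2.** If $\mathcal U$ is a $(C,h)$-separating test, then for all finite $n$,
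$$d^{n+h}_{\mathsf{th}}(\mathcal A\|\mathcal U,\mathcal B\|\mathcal U)\ge\min\big(d^n_{\mathsf r}(\mathcal A,\mathcal B),\lambda^nC\big).$$

*Proof.* Let $N_1,\dots,N_k$ be the modes of $\mathcal B$, and put $\gamma_n=\min(\delta_n,\lambda^nC)$. By (1), $f(c,\min(\alpha,\beta))\ge\min(f(c,\alpha),\lambda\beta)$. Hence
$$\Phi\gamma_n\ge\gamma_{n+1}.\tag{4}$$
For non-negative functions on pairs of modes, write $\theta\ll\gamma$ if at each pair we have $\theta<\gamma$ or $\theta=0$. We prove the following by induction on $n$.

> For every $\theta\ll\gamma_n$, every mode $M$ of $\mathcal A$ and every main vertex $u$, there is an implementation $\mathcal I$ of $M\odot u$ such that $\delta_{n+h}(\mathcal I,N_j\odot u)\ge\theta(M,N_j)$ for all $j$.

For $n=0$ we have $\theta=0$, and any implementation will do.

Now let $\theta\ll\gamma_{n+1}$, fix $M$ and $u$, and write $\theta_j=\theta(M,N_j)$. If $\theta_j>0$, then by (4) there is a resolution $\rho_j$ of $M$ with
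$$\mathop{\mathsf H}_{e\in M,\,g\in N_j}\gamma_n[\rho_j(e),g]>\theta_j.\tag{5}$$
If $\theta_j=0$, choose $\rho_j$ arbitrarily. The left sides of (5) are continuous in the finitely many values of $\gamma_n$. So there is $\theta'\ll\gamma_n$ for which all these inequalities remain true with $\theta'$ in place of $\gamma_n$. For each mode $M'$ and main vertex $v$, let $\mathcal I_{M',v}$ be the implementation which the induction hypothesis provides for $\theta'$.

Let $\epsilon_j:u\to v_j$ be the distinguished edges of $u$. We give the initial state of $\mathcal I$ one transition $r_{e,\epsilon}$ for each $e\in M$ and each edge $\epsilon$ from $u$.

- If $\epsilon=\epsilon_j$ and $\rho_j(e)=(x,M')$, it is labeled $\t_{\epsilon_j}x$ and leads to $\mathcal I_{M',v_j}$, where $\t_{\epsilon_j}$ denotes $\tau_{\epsilon_j}$.
- Otherwise it is any transition which fits $e\odot\epsilon$.

Then $\mathcal I$ implements $M\odot u$.

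Suppose that $\delta_{n+1+h}(\mathcal I,N_j\odot u)<\theta_j$ for some $j$, so that $0<\theta_j<C$. Call $\delta_{n+h}[r_{e,\epsilon},g\odot\epsilon']$ the *cost* of matching $r_{e,\epsilon}$ with $g\odot\epsilon'$. By assumption, every transition of $\mathcal I$ and every element of $N_j\odot u$ has a match of cost below $\theta_j$.

If exactly one of $\epsilon,\epsilon'$ equals $\epsilon_j$, the cost is at least $C$, by separation and $\delta_{n+h}\ge\delta_h$. So the transitions $r_{e,\epsilon_j}$ and the elements $g\odot\epsilon_j$ are matched among themselves. Since $\tau_{\epsilon_j}$ preserves $d$, the choice of $\mathcal I_{M',v_j}$ makes the cost of such a match at least $\theta'[\rho_j(e),g]$. It follows that
$$\mathop{\mathsf H}_{e\in M,\,g\in N_j}\theta'[\rho_j(e),g]<\theta_j,$$
which contradicts the choice of $\theta'$. This completes the induction.

If $\mathcal A$ has no initial mode, the lemma is trivial. Otherwise apply the claim to the initial vertex and an initial mode $M$ which attains $d^n_{\mathsf r}(\mathcal A,\mathcal B)$. Let $\theta$ tend to $\gamma_n$ and use Theorem 1. □

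### 5.2 Separation by deadlocks

With only one tag, the branches of a test have to be told apart by their shape. Some care is needed, because $\mathcal B$ may deadlock on its own and thereby imitate a shorter branch.

**Lemma 3.** If $\mathcal A$ is deadlock-free and $E$ is a tag for $\Gamma_0$, there is a test with $5k+2$ vertices, depending only on $k$ and $E$, which is $(\infty,h)$-separating for $h=(5k+2)^2$.

*Proof.* The vertices are $u_i,p_i,r_i$ for $1\le i\le k$, and $q_0,\dots,q_{2k+1}$. All edges carry $E$. They are
$$u_i\to u_j,\qquad u_i\to p_i\to r_i,\qquad r_i\to q_i,\qquad r_i\to q_{2k+2-i},\qquad q_l\to q_{l-1},$$
for all $i,j$ and all $l\ge1$. The $u_i$ are main, $u_1$ is initial, and the edges $u_i\to u_j$ are distinguished.

Let $\sqsubseteq_0$ relate all vertices. Let $v\sqsubseteq_{n+1}w$ hold if $v$ has no successor, or if both of the following hold:

- each successor $v'$ of $v$ has a successor $w'$ of $w$ with $v'\sqsubseteq_n w'$;
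- each successor $w'$ of $w$ has a successor $v'$ of $v$ with $v'\sqsubseteq_n w'$.

These relations decrease, so ${\sqsubseteq}={\sqsubseteq_h}$ is a fixed point.

We claim that if $\mathcal I$ implements $M\odot v$ and $\delta_n(\mathcal I,N\odot w)<\infty$, then $v\sqsubseteq_n w$. For the induction step, assume that $v$ has a successor.

Let $v'$ be any successor of $v$. As $M\ne\emptyset$, some successor of $\mathcal I$ implements a mode $M'\odot v'$. It is matched at finite cost with a mode $N'\odot w'$, where $w'$ is a successor of $w$. Hence $v'\sqsubseteq_{n-1}w'$, and also $N\ne\emptyset$.

Now let $w'$ be any successor of $w$. As $N\ne\emptyset$, it contributes an element to $N\odot w$. This element is matched at finite cost by a successor of $\mathcal I$, which implements some $M'\odot v'$. Again $v'\sqsubseteq_{n-1}w'$, and the claim follows.

By the claim and (1), it remains to show that $u_i\not\sqsubseteq p_j$ and $p_i\not\sqsubseteq u_j$ for all $i,j$, and that $u_i\not\sqsubseteq u_j$ for $i\ne j$.

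Let $\mathrm{lo}(v)$ be the length of a shortest path from $v$ to $q_0$, and let $\mathrm{hi}(v)$ be the supremum of the lengths of paths from $v$. Following a shortest path from $w$, and an arbitrary path from $v$, shows that
$$v\sqsubseteq w\quad\text{implies}\quad\mathrm{lo}(v)\le\mathrm{lo}(w)\ \text{ and }\ \mathrm{hi}(v)\le\mathrm{hi}(w).$$

We have $\mathrm{hi}(u_i)=\infty$, $\mathrm{lo}(p_i)=i+2$ and $\mathrm{hi}(p_i)=2k+4-i$. Hence $u_i\not\sqsubseteq p_j$, and $p_i\sqsubseteq p_j$ forces $i=j$.

If $u_i\sqsubseteq u_j$, then some successor of $u_i$ is related to $p_j$. It can only be $p_i$, so $i=j$.

If $p_i\sqsubseteq u_j$, then $r_i\sqsubseteq p_j$, because $r_i$ is the only successor of $p_i$. This gives $q_{2k+2-i}\sqsubseteq r_j$. Comparing the values of $\mathrm{lo}$ yields $2k+2-i\le j+1$, which is impossible. □

*Proof of Theorem 3.* Theorems 1 and 2 give $d_{\mathsf{th}}(\mathcal A\|\mathcal U,\mathcal B\|\mathcal U)\le d_{\mathsf r}(\mathcal A,\mathcal B)$ for all $\mathcal U$.

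For (a), Lemmas 2 and 3 give
$$d^{n+h}_{\mathsf{th}}(\mathcal A\|\mathcal U,\mathcal B\|\mathcal U)\ge d^n_{\mathsf r}(\mathcal A,\mathcal B)\quad\text{for all } n.$$
In the limit-average case, divide by $n$ and take the lower limit. In the other cases, use $d^\infty_{\mathsf{th}}\ge d^{n+h}_{\mathsf{th}}$ and take the supremum over $n$.

For (b), take one main vertex with $k$ distinguished loops whose tags are $C$-apart. By (1), this test is $(C,0)$-separating. Apply Lemma 2, and let first $C$ and then $n$ tend to infinity. □

### 5.3 Necessity of the hypotheses

**Proposition 2.** Consider discrete labels with CSP-style synchronization, with deadlocks allowed. There are specifications with $\mathcal A\not\le_{\mathsf r}\mathcal B$ such that $[\![\mathcal A\|\mathcal C]\!]\subseteq[\![\mathcal B\|\mathcal C]\!]$ for every specification $\mathcal C$. With the alphabet part of the input, deciding whether these inclusions hold for all $\mathcal C$ is coNP-hard.

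*Proof.* Let $\varphi$ be a formula in disjunctive normal form over $x_1,\dots,x_m$. Let the state $z$ have only the mode $\emptyset$, let $o$ have only the mode $\{(b,z)\}$, and let $s$ have both. The initial mode of $\mathcal A$ is $M=\{(a_i,s)\mid i\le m\}$. For each term $T$ of $\varphi$, the specification $\mathcal B$ has the initial mode
$$N_T=M\cup\{(a_i,o)\mid x_i\in T\}\cup\{(a_i,z)\mid\neg x_i\in T\}.$$

A falsifying assignment gives an implementation of $\mathcal A$ with one $a_i$-transition for each $i$, leading to $o$ if $x_i$ is true and to $z$ otherwise. It implements no $N_T$. So the inclusion fails for the one-state context with a loop for each action.

Now let $\varphi$ be valid, and let $\mathcal I$ implement $M\odot K$ for an initial mode $K$ of $\mathcal C$. Make $x_i$ false iff $\mathcal I$ has an $a_i$-successor without transitions, and choose a true term $T$. We check that the additional elements of $N_T\odot K$ are fitted.

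An element $(a_i,(z,t))$ is fitted by the $a_i$-successor without transitions. For an element $(a_i,(o,t))$, take a successor which fits $(a_i,(s,t))$. It has a transition because $x_i$ is true, so it implements a mode of $(o,t)$. Hence $\mathcal I$ implements $N_T\odot K$.

Finally, for $\varphi=x_1\vee\neg x_1$, clause (B) fails for both modes $N_T$. □

The last pair also shows that limit-average has to be excluded from (b). Give its transitions weight 0 and compose by addition with an implementation $\mathcal U$. Erasing weights and applying the argument above shows that $d^n_{\mathsf{th}}(\mathcal A\|\mathcal U,\mathcal B\|\mathcal U)$ is finite. It is bounded in $n$, because all paths have length at most two. So the limit-average distance is 0, while $d_{\mathsf r}(\mathcal A,\mathcal B)=\infty$.

## 6 Specification Theory

Passing to the coarser refinement does not cost the usual operations. Disjoint union is a least upper bound for $\le_{\mathsf r}$ by definition. For the other two operations we use a power set construction, in the spirit of [3, 7].

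**Theorem 4.** Let $\Gamma$ be finite. For all specifications $\mathcal A,\mathcal B$ one can construct specifications $\mathcal B/\mathcal A$ and $\mathcal A\wedge\mathcal B$ such that, for all $\mathcal X$:

- $\mathcal X\|\mathcal A\le_{\mathsf r}\mathcal B$ iff $\mathcal X\le_{\mathsf r}\mathcal B/\mathcal A$;
- $\mathcal X\le_{\mathsf r}\mathcal A$ and $\mathcal X\le_{\mathsf r}\mathcal B$ iff $\mathcal X\le_{\mathsf r}\mathcal A\wedge\mathcal B$.

*Proof.* On modes, $\le_{\mathsf r}$ is the greatest relation satisfying (F) and (B), where two instances match if their labels are equal and their modes are related.

A *type* is a set of pairs $(M,N)$ of modes of $\mathcal A$ and $\mathcal B$. A *profile* is a set of pairs $(a,T)$, where $a\in\Sigma$ and $T$ is a non-empty set of types. For a profile $\pi$, let $\Theta(\pi)$ be the set of pairs $(M,N)$ such that $\pi\odot M$ and $N$ satisfy (F) and (B) in the following formal sense:

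- the instances of an element $(c,(T,s))$ are the triples $(x,\sigma,M')\in c\times T\times\mathrm{Tran}(s)$;
- such a triple matches $(y,N')$ iff $x=y$ and $(M',N')\in\sigma$.

Define an automaton whose states are the non-empty sets $T$ of types, with $\mathrm{Tran}(T)=\{\pi\mid\Theta(\pi)\in T\}$. Let $T$ be initial if each of its members relates every initial mode of $\mathcal A$ to some initial mode of $\mathcal B$. Let $\mathcal Q=\mathcal B/\mathcal A$ be the result of pruning this automaton.

Every actual instance $(x,\pi'\odot M')$ in $\mathcal Q\|\mathcal A$ gives a formal instance $(x,\Theta(\pi'),M')$. Therefore the relation $\{(\pi\odot M,N)\mid(M,N)\in\Theta(\pi)\}$ satisfies (F) and (B), and $\mathcal Q\|\mathcal A\le_{\mathsf r}\mathcal B$. By Theorem 2 and transitivity, $\mathcal X\le_{\mathsf r}\mathcal Q$ implies $\mathcal X\|\mathcal A\le_{\mathsf r}\mathcal B$.

Conversely, for a mode $K$ and a state $t$ of $\mathcal X$, put
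$$\sigma(K)=\{(M,N)\mid K\odot M\le_{\mathsf r}N\},\qquad T(t)=\{\sigma(K)\mid K\in\mathrm{Tran}(t)\},$$
$$\pi(K)=\{(a,T(t))\mid(a,t)\in K\}.$$
The fixed point property of $\le_{\mathsf r}$ says that $\Theta(\pi(K))=\sigma(K)$. So $\pi(K)\in\mathrm{Tran}(T(t))$ whenever $K\in\mathrm{Tran}(t)$. Hence all these states and modes survive pruning, and the pairs $(K,\pi(K))$ satisfy (F) and (B). If $\mathcal X\|\mathcal A\le_{\mathsf r}\mathcal B$, then $T(t)$ is initial for every initial $t$, so $\mathcal X\le_{\mathsf r}\mathcal Q$.

For conjunction, let a type be a set of modes of the disjoint union of $\mathcal A$ and $\mathcal B$, and omit the factor $M$ everywhere. Let $T$ be initial if each of its members contains an initial mode of $\mathcal A$ and one of $\mathcal B$. The same two arguments apply. □

## 7 Computing the Distance

Specifications are now given as acceptance automata, with rational numbers in binary.

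The relation $\le_{\mathsf r}$ is computed by repeatedly deleting pairs of modes which violate (F) or (B). For interval labels, (F) asks whether an interval is covered by finitely many others. So this takes polynomial time for discrete and for interval labels. The point-wise distance is at most $\varepsilon$ iff $\le_{\mathsf r}$ holds after the intervals of $\mathcal B$ are widened by $\varepsilon$. That question is therefore polynomial too.

For the other two distances we need *simple stochastic games*. Such a game has max, min and average vertices, each with two successors, and two sinks with payoffs 0 and 1. We use three known facts.

1. Computing the values of turn-based stochastic games with terminal payoffs or with mean payoff is polynomial-time Turing equivalent to solving simple stochastic games [1].
2. In a finite stochastic game, the $n$-stage values divided by $n$ converge to the mean-payoff values [18].
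3. For some constant $\kappa$, a simple stochastic game with $m$ vertices has value above $1/2$ iff it does when it is stopped, with payoff 0, with probability $2^{-\kappa m}$ at each move [6].

**Theorem 5.** Consider interval labels with bounded rational intervals.

1. The discounting resolution distance for rational $\lambda$, and the limit-average resolution distance, are rational or infinite. Computing them reduces in polynomial time to solving simple stochastic games.
2. For fixed rational $\lambda$, the discounting resolution distance is computable in polynomial time.
3. With $\lambda$ part of the input, computing it is polynomial-time Turing equivalent to solving simple stochastic games, even for a fixed deadlock-free $\mathcal A$ with one state.

*Proof.* Let $e=(a,s)$ range over $M$ and $g=(b,t)$ over $N$. Let $M'$ and $N'$ range over the modes of $s$ and $t$. By Lemma 1, $\Phi\delta(M,N)$ is the larger of
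$$\max_g\min_e\max_{M'}\min_{N'}\Big(\max_{x\in a}d(x,b)+\lambda\delta(M',N')\Big)$$
and
$$\max_e\max_{M'}\max_{x\in a}\phi(x),\qquad\text{where }\ \phi(x)=\min_g\min_{N'}\big(d(x,b)+\lambda\delta(M',N')\big).$$

In the first expression, the maximum over $x$ is a constant. In the second, cut the interval of $a$ at all endpoints occurring in $N$, and consider one closed piece $[p,q]$. Let $\psi$ be the least value of $\lambda\delta(M',N')$ over the terms whose label contains the piece.

Every other interval with the same action lies to the left of $p$ or to the right of $q$, endpoints included. Unless it is identically infinite, $\phi$ is 1-Lipschitz. So on $[p,q]$,
$$\phi(x)=\min\big(\psi,\ \phi(p)+x-p,\ \phi(q)+q-x\big).$$
The last two functions meet within $[p,q]$, since $|\phi(p)-\phi(q)|\le q-p$. Hence
$$\max_{x\in[p,q]}\phi(x)=\min\Big(\psi,\ \frac{q-p}2+\frac{\phi(p)+\phi(q)}2\Big).\tag{6}$$
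The maximum over a real interval has become a choice of Min followed by a fair coin toss. A similar appearance of coin tosses in a deterministic game is known from Richman games [15].

As all intervals are bounded, $\delta_n(M,N)$ is finite iff it is zero after all weights are erased. So for large $n$, it is finite exactly on the set $P$ of pairs related by $\le_{\mathsf r}$ after erasing weights. Restrict to $P$ and delete the options of Min which have infinite value. By (6), $\Phi$ then describes one round of a turn-based stochastic game of polynomial size.

For discounting, stop after each round with probability $1-\lambda$, paying that round's reward divided by $1-\lambda$. This is a terminal-payoff game whose values are the unique fixed point of the contraction $\Phi$ on $\mathbb R^P$, that is, $\delta_\infty$. For limit-average, pad the rounds to equal length. By fact 2, $\delta_n/n$ converges to the mean payoff per round. These games have rational values, and fact 1 gives the first claim.

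The discounted values solve a linear system given by optimal positional strategies, so they have polynomial bit length. For fixed $\lambda$, polynomially many iterations of $\Phi$ followed by rational reconstruction determine them. This gives the second claim.

For the third, let $\mathcal A$ have one state $s$ and one mode $M$. This mode consists of loops with the labels
$$(a,0),\quad(b,0),\quad(c,0),\quad(c,2),\quad(c,[0,2]).$$
Given a simple stochastic game, let $\mathcal B$ contain a copy of $s$, and for each vertex $i$ a state $i$ with a single mode $N_i$. We obtain $N_i$ from the copy of $M$ as follows, where $j,l$ are the successors of $i$.

- *Max vertex:* replace the $a$- and $b$-elements by $((a,1),j)$ and $((b,1),l)$.
- *Min vertex:* replace the $a$-element by $((a,1),i')$, where $i'$ is a new state with the modes $N_j$ and $N_l$.
- *Average vertex:* replace the $c$-elements by $((c,0),j)$ and $((c,2),l)$.
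- *Sink with payoff $w$:* replace the $a$-element by $((a,1+(1-\lambda)w),i)$.

Let $v_i\in[0,1]$ be the value of $i$ when the game is stopped with probability $1-\lambda$ at each move. We check that the numbers $D_i=(1-\lambda)^{-1}+v_i$ solve the fixed point equations for the pairs $(M,N_i)$.

The unchanged actions contribute 0. At max and min vertices, the equations give $1+\lambda\max(D_j,D_l)$ and $1+\lambda\min(D_j,D_l)$. At a sink they give $1+(1-\lambda)w+\lambda D_i$. At an average vertex we have $|D_j-D_l|\le1$, so (F) contributes
$$\max_{x\in[0,2]}\min(x+\lambda D_j,\ 2-x+\lambda D_l)=1+\lambda\,\frac{D_j+D_l}2.$$
Clause (B) contributes only $\lambda\max(D_j,D_l)$, which is smaller. In each case the result is $D_i$.

By contraction, $\delta_\infty(M,N_i)=D_i$. Make the start vertex the initial state of $\mathcal B$, take $\lambda=1-2^{-\kappa m}$, and apply fact 3. □

## 8 Conclusion

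For deadlock-free specifications whose labels admit a tag, the resolution distance is exactly the largest thorough error which a context can reveal. The same holds for bounded intervals under addition, apart from limit-average. In these settings no sound distance which is compositional for the composition of [7] can be more precise, and the modal distance can be strictly less precise. For bounded rational intervals the optimal distance remains computable, through stochastic games.

One case is left open. With CSP-style synchronization and specifications which may deadlock, the coarsest precongruence is strictly coarser than $\le_{\mathsf r}$ and is coNP-hard. We do not know whether it is decidable.
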